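\documentclass[preprint,11pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\gr}{\operatorname{gr}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}
\begin{frontmatter}

\title{Large deviations for least squares in autoregressions with bounded noise
and repeated explosive roots}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Fan and Wang \cite{FW} used self-normalized martingales to bound the error of the
least squares estimator in a stable first order autoregression with bounded noise.
We find the exact exponential rate. For bounded noise with a suitable density, we
prove a large deviation principle for autoregressions of any order whose roots are
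stable or explosive, with arbitrary multiplicities. Unit roots are covered
completely in order one, and in higher order away from the coefficient vectors that
share a unit root with the true one. A repeated explosive root $\lambda$ enters the
rate function through explicit rational multiples of $\log|\lambda|$. For instance,
at a single real root of multiplicity $p$ the estimator fails with probability
$|\lambda|^{-n/p+o(n)}$, and this holds for Gaussian noise as well.
\end{abstract}

\begin{keyword}
autoregressive processes; least squares; self-normalized martingales;
large deviations; explosive roots
\MSC 60F10; 62M10; 60G42
\end{keyword}
\end{frontmatter}

\section{Introduction}

Let $(\varepsilon_t)_{t\ge0}$ be i.i.d.\ real random variables and let
$\theta\in\RR^p$. Put $X_t=0$ for $t<0$, and
\[
X_t=\theta_1X_{t-1}+\cdots+\theta_pX_{t-p}+\varepsilon_t,\qquad t\ge0 .
\]
The least squares estimator $\hat\theta_n$ minimizes
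$\sum_{t=1}^n(X_t-\sum_i\vartheta_iX_{t-i})^2$ over $\vartheta\in\RR^p$. It is unique
if $n\ge p$ and $\varepsilon_0\ne0$. For $p=1$ and centered noise, its error is the
self-normalized martingale $\sum X_{t-1}\varepsilon_t/\sum X_{t-1}^2$. When moreover
$|\theta|<1$ and $|\varepsilon_0|\le C$, Fan and Wang \cite{FW} showed that for $x>0$,
\begin{equation}\label{fw}
\PP(|\hat\theta_n-\theta|\ge x)\le2\inf_{q>1}\Bigg(\EE\exp\Bigg\{
-\frac{(q-1)x^2\sum_{t=1}^nX_{t-1}^2}
{2\big(\EE\varepsilon_0^2+\frac{xC^2}{3(1-|\theta|)}\big)}\Bigg\}\Bigg)^{1/q}.
\end{equation}
A Gaussian counterpart is due to Bercu and Touati \cite{BT}. Inequality (\ref{fw})
does not identify the rate of decay in $n$, and it becomes empty as $|\theta|\to1$.
Yet $\hat\theta_n$ is consistent for every $p$ and $\theta$, by a theorem of Lai and
Wei \cite{LW}. This raises the problem of finding the exact rate.

Most of what is known about exact rates concerns Gaussian noise. Bercu, Gamboa and
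Rouault \cite{BGR} proved a large deviation principle (LDP) for $p=1$ and
$|\theta|<1$. Bercu \cite{B01} treated the Yule--Walker estimator for $p=1$ and all
$\theta$, and Worms \cite{W} gave upper bounds for least squares. For the explosive
Ornstein--Uhlenbeck process, Bercu, Coutin and Savy \cite{BCS} found a rate function
with a flat part and a jump at its minimum.

With other noise laws, stable processes can be handled by the contraction principle;
see Mas and Menneteau \cite{MM} for their empirical covariances. Without stability
there are finite sample bounds, such as those of Faradonbeh, Tewari and Michailidis
\cite{FTM} and Sarkar and Rakhlin \cite{SR}, but they do not give the exact exponent.
Nor does it follow from LDPs for empirical measures of Markov chains, including the
recent work of Daures \cite{Da} on non-irreducible chains. The reason is that a
vanishing fraction of the observations can determine $\hat\theta_n$.

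We prove an LDP for $\hat\theta_n$ with bounded noise, in any order and without
stability. To our knowledge, no such result was available for a non-stable process
with non-Gaussian noise, even for $p=1$. The main difficulty comes from repeated
explosive roots, which change the answer. If the $p$ characteristic roots are real,
distinct and explosive, then for small $x>0$,
\[
\lim_{n\to\infty}\frac1n\log\PP(|\hat\theta_n-\theta|\ge x)=-\min_\lambda\log|\lambda| ,
\]
however close the roots are. If they all equal $\lambda$, the limit is
$-\frac1p\log|\lambda|$. The full rate function involves a family of such fractions,
and we compute all of them. One case remains open: for $p\ge2$, we do not determine
the rate at vectors that share a unit root with $\theta$.

Section 2 states the LDP. Section 3 applies it to first order processes and to purely
explosive processes. Section 4 contains the proofs.

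\section{Main results}

We work under the following condition, which does not require centering.
\begin{itemize}
\item[(A)] The law $\mu$ of $\varepsilon_0$ has bounded support and a bounded density
$f$, and $f\ge c_0$ on $[-c_0,c_0]$ for some $c_0>0$.
\end{itemize}
Write $\phi_\vartheta(w)=1-\sum_{i=1}^p\vartheta_iw^i$ and
$\phi_\theta(w)=\prod_\lambda(1-\lambda w)^{m_\lambda}$, where $\lambda$ runs over the
distinct nonzero characteristic roots. A root is stable, unit or explosive according
as $|\lambda|<1$, $|\lambda|=1$ or $|\lambda|>1$. Set
\[
\phi_\theta=P_0P_1,\qquad P_1(w)=\prod_{|\lambda|>1}(1-\lambda w)^{m_\lambda},
\qquad d=\deg P_1 .
\]
Measures on the unit circle $\TT$ are taken finite, nonnegative and invariant under
conjugation, with the weak topology. Let $\nu$ be normalized arc length.

The rate function has two parts. The first depends only on the noise. For a
stationary law $Q$ on $(\operatorname{supp}\mu)^{\mathbb Z}$ with $k$-dimensional
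marginals $Q_k$, let $H(Q)=\sup_kk^{-1}\mathrm{KL}(Q_k\,|\,\mu^{\otimes k})$ be its
specific relative entropy. Its spectral measure $\sigma_Q$ is given by
$\int w^k\,d\sigma_Q=\int x_0x_k\,dQ$. Define
\[
J(\sigma)=\inf\{H(Q):\sigma_Q=\sigma\},\qquad\inf\emptyset=\infty .
\]

The second part depends only on the explosive roots. For $1\le j\le m$ and
$0\le l\le\infty$, set
\begin{equation}\label{kappa}
\kappa(m,j,l)=\min_{0\le i\le\min(l,\,j-1)}\frac{j(j+1)+(j-i)(j-i-1)}{2(m-i)},
\end{equation}
where $i$ is an integer, and set $\kappa(m,0,l)=0$. Let $P_1=GD$ be a factorization
into real polynomials with $G(0)=D(0)=1$, and let $B$ be a real polynomial. Denote by
$j_\lambda$ and $l_\lambda$ the orders of vanishing of $D$ and $B$ at $1/\lambda$.
Define
\[
K(D,B)=\sum_{|\lambda|>1}\kappa(m_\lambda,j_\lambda,l_\lambda)\log|\lambda|,\qquad
\|B\|_D^2=\int_\TT\Big|\frac{B\bmod D}{D}\Big|^2d\nu .
\]

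Finally, let $\Sigma$ be a measure on $\TT$ with infinite support. Among real
polynomials $A$ with $A(0)=1$ and $\deg A\le p-\deg G$, exactly one minimizes
\begin{equation}\label{form}
\int_\TT|A/D|^2\,d\Sigma+\|AB\|_D^2 .
\end{equation}
Let $\pi(\Sigma,D,B)$ be the vector $\vartheta$ with $\phi_\vartheta=GA$ for this $A$.
The rate function is
\begin{equation}\label{rate}
I(\vartheta)=\inf\big\{J(|P_0|^2\Sigma)+K(D,B):\ \pi(\Sigma,D,B)=\vartheta\big\}.
\end{equation}
Here $\Sigma$ stands for the periodogram of the data after the explosive factor is
filtered out. The estimator detects the explosive roots in $G$ and misses those in
$D$. The polynomial $B$ describes a final growth of the missed modes to size $\sqrt n$.

\begin{theorem}\label{main}
Assume (A) and that there is no unit root. Then $I$ has compact level sets, and for all
open $O\subset\RR^p$ and closed $F\subset\RR^p$,
\begin{align}
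\liminf_{n\to\infty}\frac1n\log\PP(\hat\theta_n\in O)&\ge-\inf_OI,\label{low}\\
\limsup_{n\to\infty}\frac1n\log\PP(\hat\theta_n\in F)&\le-\inf_FI.\label{up}
\end{align}
\end{theorem}

Formula (\ref{kappa}) gives
\[
\kappa(m,1,l)=1/m,\qquad\kappa(m,j,0)=j^2/m,\qquad\kappa(m,m,l)=m .
\]
Thus missing one, two or three copies of a real triple root costs $\frac13$,
$\frac43$ or $3$ times $\log|\lambda|$. The third argument matters too:
$\kappa(5,2,0)=\frac45$, whereas $\kappa(5,2,1)=\frac34$.

Some regularity of $\mu$ is needed. If $p=1$, $\theta=3$ and $\varepsilon_t=\pm1$,
then $|X_t|\ge3^t/2$, so $\hat\theta_n\to\theta$ uniformly over all outcomes.

Formula (\ref{rate}) also applies in the presence of unit roots. In that case
$\Sigma$ may carry atoms at the zeros of $P_0$ at no cost.

\begin{theorem}\label{unit}
Assume (A) and let $\theta\in\RR^p$ be arbitrary. Then (\ref{low}) holds for all open
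sets, and (\ref{up}) holds for all compact subsets of the open dense set
\[
\Omega=\{\vartheta:\ \phi_\vartheta\text{ and }\phi_\theta
\text{ have no common zero on }\TT\}.
\]
\end{theorem}

The numbers (\ref{kappa}) come from a small ball estimate for random triangular
Toeplitz matrices, which we state separately. Let $\KK=\RR$ or $\mathbb C$, let
$\beta=\dim_\RR\KK$, and let $\mathcal R_m=\KK[\zeta]/(\zeta^m)$. Denote by
$\mathcal N_m$ the set of submodules of $\mathcal R_m^2$ of dimension $m$ over $\KK$.
It is a compact subset of a Grassmannian. The ideals of $\mathcal R_m$ are generated
by the powers of $\zeta$. By considering the image and kernel of the first projection,
one sees that the elements of $\mathcal N_m$ are
\[
N_{j,b}=\mathcal R_m\,(\zeta^{m-j},b)+\mathcal R_m\,(0,\zeta^j),\qquad
0\le j\le m,\quad\deg b<j ,
\]
and that $(j,b)$ is unique. Multiplication by $\tau\in\mathcal R_m$ is a triangular
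Toeplitz matrix, with graph $\gr(\tau)=N_{m,\tau}$.

\begin{theorem}\label{vol}
Let $U\in\mathcal R_m$ have independent coefficients, uniform on the unit ball of
$\KK$. Let $l$ be the order of vanishing of $b$ at $0$. Then, for every sufficiently
small neighborhood $O$ of $N_{j,b}$,
\[
\PP\big(\gr(U/\delta)\in O\big)=\delta^{\,\beta\kappa(m,j,l)+o(1)},\qquad\delta\to0 .
\]
\end{theorem}

\section{Applications}

\subsection{First order processes}

Let $p=1$ and let the noise be centered, as in (\ref{fw}). For $|\theta|\le1$, set
$I_\theta(\theta)=0$ and
\[
I_\theta(x)=\inf\Big\{J(|1-\theta w|^2\Sigma):\ \int_\TT(w-x)\,d\Sigma=0\Big\},
\qquad x\ne\theta .
\]
For $|\theta|>1$, set
\begin{equation}\label{dual}
I_\theta(x)=\begin{cases}
\log|\theta|+I_{1/\theta}(x),&\theta x\le1,\\
\log|\theta|,&1<\theta x<\theta^2,\\
0,&x=\theta,\\
\infty,&\theta x>\theta^2 .
\end{cases}
\end{equation}

\begin{theorem}\label{first}
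Assume (A) and $\EE\varepsilon_0=0$. For every $\theta\in\RR$, (\ref{low}) and
(\ref{up}) hold with $I=I_\theta$ for all open and all closed sets. If $|\theta|<1$,
then
\begin{equation}\label{leg}
I_\theta(x)=-\inf_{s\in\RR}\ \lim_{n\to\infty}\frac1n\log
\EE\exp\Big\{s\sum_{t=1}^nX_{t-1}(X_t-xX_{t-1})\Big\}.
\end{equation}
\end{theorem}

So the explosive case reduces to the stable case with parameter $1/\theta$. Between
$1/\theta$ and $\theta$, the rate does not depend on the noise.

\subsection{Purely explosive processes}

The next result allows unbounded noise, in particular Gaussian noise. Let
$\beta_\lambda=1$ if $\lambda$ is real, and $\beta_\lambda=2$ otherwise.

\begin{theorem}\label{plateau}
Suppose that $d=p$. Let $\varepsilon_0$ be centered, with all moments finite and with a
bounded density that is bounded away from zero near $0$. Then there is $x_0>0$,
depending only on $\theta$, such that for all $0<x<x_0$,
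\[
\lim_{n\to\infty}\frac1n\log\PP(|\hat\theta_n-\theta|\ge x)
=-\min_\lambda\frac{\beta_\lambda}{m_\lambda}\log|\lambda| .
\]
\end{theorem}

The proof shows how this rate is attained. The fitted model replaces one copy of the
minimizing root $\lambda$, and of its conjugate, by the reflection in the unit circle.

\section{Proofs of Theorems}

\subsection{Preliminary lemmas}

For a polynomial $A$ we write $A_i$ for its coefficients and $|A|=\max_i|A_i|$. The
symbols $\lesssim$ and $\asymp$ hide constants that do not depend on $n$, on $\delta$
or on the outcome. Let $L$ be the lag operator and $Z=P_1(L)X$, so that
$P_0(L)Z=\varepsilon$. Under (A) we have $|Z_t|\lesssim(1+t)^p$. Set
\[
F_n(w)=\sum_{t=0}^nZ_tw^t,\qquad\Sigma_n=\frac1n|F_n|^2\nu,\qquad
\sigma_n=\frac1n\Big|\sum_{t=0}^n\varepsilon_tw^t\Big|^2\nu .
\]
Condition (A) is in force in the first three lemmas.

\begin{lemma}\label{dv}
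The measures $\sigma_n$ lie in a fixed compact set and satisfy the LDP with the convex
good rate function $J$. If $J(\sigma)<\infty$, then $\sigma$ has infinite support.
\end{lemma}

\begin{proof}
The empirical process of an i.i.d.\ sequence satisfies the LDP with the convex good
rate function $H$; see \cite{DV} and \cite[Section 6.5]{DZ}. Since the noise is
bounded, the affine map $Q\mapsto\sigma_Q$ is continuous. Each Fourier coefficient of
$\sigma_n$ is within $O(1/n)$ of the corresponding moment of the empirical process.
The contraction principle gives the first assertion. If $H(Q)<\infty$, then every
$Q_k$ has a density. Hence $\int|A|^2d\sigma_Q>0$ for all nonzero real polynomials $A$.
\end{proof}

With unit roots, $\Sigma_n$ is not a continuous function of $\sigma_n$. We therefore
prove its lower bound by a change of measure.

\begin{lemma}\label{bulk}
For every measure $\Sigma$, every neighborhood $O$ of $\Sigma$, and all $\eta>0$ and
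$T\ge0$,
\[
\liminf_{n\to\infty}\frac1n\log\PP\Big(\Sigma_n\in O,\ \max_{t\le T}|Z_t|\le\eta\Big)
\ge-J(|P_0|^2\Sigma).
\]
\end{lemma}

\begin{proof}
Take $Q$ with $H(Q)<\infty$ and $\sigma_Q=|P_0|^2\Sigma$. Split $P_0=P_sP_u$ into its
stable and unit factors, and let $u=\deg P_u$. The process $Y=P_s(L)Z$ solves
$P_u(L)Y=\varepsilon$.

There is a stationary process $Y^*$ with spectral measure $|P_s|^2\Sigma$ such that
$\varepsilon^*=P_u(L)Y^*$ has law $Q$. To obtain it, apply the filter
$1/P_u\in L^2(\sigma_Q)$ to $\varepsilon^*$. Then add independent sinusoids with uniform
phases to supply the atoms at the zeros of $P_u$.

Fix large $r$ and $\ell$. Condition on the event $E$ that $|Y_t^*|\le r$ for
$t\in(-u,0]\cup(\ell-u,\ell]$. Its probability tends to $1$ as $r\to\infty$, uniformly
in $\ell$. Extend $(Y_t^*)_{-u<t\le\ell}$ on both sides by solutions of $P_u(L)y=0$.
Multiply the left extension by $\chi(t/h)$ and the right one by $\chi((t-\ell)/h)$.
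Here $h\ge4u$ is an integer, and $\chi$ is smooth, equals $1$ on $[-\frac14,\frac14]$
and vanishes outside $[-\frac12,\frac12]$.

If $g$ is a polynomial of degree less than $m$, the $m$-th difference of
$\chi(t/h)g(t)$ is $O(1/h)$. So for a large $h=h(r)$ the resulting sequence $y$
satisfies
\[
P_u(L)y=\varepsilon^*\ \text{ on }[1,\ell],\qquad
|P_u(L)y|\le c_0/2\ \text{ elsewhere}.
\]
Both $y$ and $P_u(L)y$ vanish outside $(-h,\ell+h]$. Add independent uniform variables
on $[-\ell^{-u-1},\ell^{-u-1}]$ to the $2h$ outer coordinates, those in
$(-h,0]\cup(\ell,\ell+h]$. Then recompute $y_1,\dots,y_\ell$ from the unchanged
$\varepsilon^*$. Every coordinate moves by $O(1/\ell)$. This defines a bounded random
block of length $\ell+2h$.

Let $\tilde\PP$ be the following law for $Y$. The values $Y_0,\dots,Y_T$ are
independent and uniform on a very short interval around $0$, and they are followed by
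independent copies of the block. Then $|Z_t|\le\eta$ for $t\le T$, and all innovations
other than the copies of $\varepsilon^*$ lie in $[-c_0,c_0]$.

Within a block, replacing $y_1,\dots,y_\ell$ by their innovations has Jacobian one.
Given these innovations, the outer coordinates have a density at most
$\ell^{2h(u+1)}$. Hence each block contributes at most
\[
\frac{\ell H(Q)+\log2}{\PP(E)}+2h\log\frac{\ell^{u+1}}{c_0}
\]
to the relative entropy of $\tilde\PP$ with respect to $\PP$. The first term is the
usual bound for the entropy of a conditioned law.

Under $\tilde\PP$, the averages $n^{-1}\sum_{t\le n}Y_tY_{t+i}$ converge almost surely,
by the law of large numbers. Their limits approach $\EE Y_0^*Y_i^*$ as $\ell\to\infty$
and then $r\to\infty$, because the $(Y_t^*)^2$ are uniformly integrable. The sequence
$Z=P_s(L)^{-1}Y$ is bounded and $P_s$ has no zero on $\TT$. Therefore
$\tilde\PP(\Sigma_n\in O)\to1$ once $r$, and then $\ell$, are large. We conclude with
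the inequality
$\log\PP(\cdot)\ge-(\mathrm{KL}(\tilde\PP|\PP)+\log2)/\tilde\PP(\cdot)$, applied to the
laws of $(Y_0,\dots,Y_n)$.
\end{proof}

We next isolate the explosive part. Solving this part backwards in time is a classical
device; see \cite{An,LW}. Let $\mathcal A=\RR[w]/(P_1)$, with the norm
$\|\cdot\|_{P_1}$. Take the real explosive roots and one root from each conjugate
explosive pair. Taylor expansion at the points $1/\lambda$ identifies $\mathcal A$ with
$\prod_\lambda\mathcal R_{m_\lambda}$, where $\KK=\RR$ for real $\lambda$ and
$\KK=\mathbb C$ otherwise. We view $\mathcal N=\prod_\lambda\mathcal N_{m_\lambda}$ as
a compact set of $d$-dimensional subspaces of $\mathcal A^2$.

For $P_1=GD$, put $G^*(w)=w^{\deg G}G(1/w)$. This polynomial has no zero in the closed
unit disc, and $|G^*(w)|=|G(w)|$ on $\TT$. The submodule
\[
N=\mathcal A\,(G,G^*B)+\mathcal A\,(0,D)
\]
has component $N_{j_\lambda,b}$ at $\lambda$, where $b$ is $B$ times a unit, modulo
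$\zeta^{j_\lambda}$. So the elements of $\mathcal N$ correspond bijectively to the pairs
$(D,B\bmod D)$, and we may write $K(N)$ and $\pi(\Sigma,N)$. Finally, set
\[
\tau_n=n^{-1/2}w^{-n-1}F_n\in\mathcal A,\qquad N_n=\gr(\tau_n)\in\mathcal N .
\]

\begin{lemma}\label{det}
The map $\pi$ is continuous. Moreover, let $n\to\infty$ along a subsequence, and for
each $n$ choose noise values in $\operatorname{supp}\mu$ with $\varepsilon_0\neq0$.
Suppose that $\Sigma_n\to\Sigma$ and $N_n\to N$. Then $\sigma_n\to|P_0|^2\Sigma$. If
$\Sigma$ has infinite support, then also $\hat\theta_n\to\pi(\Sigma,N)$.
\end{lemma}

\begin{proof}
A pair $(\psi,S)$ belongs to $N$ exactly when $\psi=GA$ and $S\equiv AG^*B\pmod D$ for
some $A$. A proper rational function with poles in the open disc is orthogonal to the
Hardy space $H^2$. Hence $\|B\|_D=\dist(B/D,H^2)$ in $L^2(\nu)$. For fixed $A$ this
gives
\[
\min_S\|S\|_{P_1}=\dist\Big(\frac{AG^*B}{GD},\frac{H^2}{G}\Big)
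=\dist\Big(\frac{AB}{D},\frac{H^2}{G^*}\Big)=\|AB\|_D .
\]
Thus $\phi_{\pi(\Sigma,N)}$ is the first component of the minimizer of
$\int|\psi/P_1|^2d\Sigma+\|S\|_{P_1}^2$ over
\[
\{(\psi,S):\ \psi(0)=1,\ \deg\psi\le p,\ (\psi\bmod P_1,S)\in N\}.
\]
This affine space contains $(P_1,0)$. It depends continuously on $N$, because
$w,\dots,w^p$ span $\mathcal A$. The quadratic form is positive definite and depends
continuously on $\Sigma$. So $\pi$ is continuous.

Let $M_n=\max_{t\le n}|Z_t|$. The polynomial $P_0$ has no zero in the open disc, so it
is outer, and its polynomial multiples are dense in $H^2$ \cite[Chapter 17]{Ru}. Given
$\eta>0$, choose a polynomial $R$ with $\|1-RP_0\|_{L^2(\nu)}\le\eta$. From
$Z=R(L)\varepsilon+(1-RP_0)(L)Z$ we get
$M_n\le C_\eta+\eta\sqrt{n\Sigma_n(\TT)}$. Hence $M_n=o(\sqrt n)$. Since
$P_0F_n-\sum_{t\le n}\varepsilon_tw^t$ has norm $O(M_n)$ in $L^2(\nu)$, it follows that
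$\sigma_n\to|P_0|^2\Sigma$.

For $\deg\psi\le p$, let $E_\psi=\sum_{t=0}^n(\psi(L)X)_tw^t$. The polynomials
$P_1E_\psi$ and $\psi F_n$ agree up to degree $n$. The first has degree at most $n+d$.
The second has at most $p$ further coefficients, each $O(|\psi|M_n)$. Reducing their
difference modulo $P_1$, we obtain
\begin{equation}\label{dec}
E_\psi=\frac{\psi F_n}{P_1}-\sqrt n\,w^{n+1}\frac{\psi\tau_n\bmod P_1}{P_1}
+w^{n+1}R_\psi,
\end{equation}
where $R_\psi$ is a polynomial with $\deg R_\psi<p$ and $|R_\psi|\lesssim|\psi|M_n$. On
$\TT$, the Fourier coefficients of the first and third terms are $O(|\psi|M_n)$. Those
of the second term have absolute sum $O(\sqrt n\|\psi\tau_n\|_{P_1})$. Consequently,
\[
\frac1n\int|E_\psi|^2d\nu=q_n(\psi)+o(1)\big(|\psi|^2+\|\psi\tau_n\|_{P_1}^2\big),
\]
where $q_n(\psi)=\int|\psi/P_1|^2d\Sigma_n+\|\psi\tau_n\|_{P_1}^2$.

If $\Sigma$ has infinite support, then $q_n(\psi)\gtrsim|\psi|^2$ for large $n$. The
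left side above is then $(1+o(1))q_n(\psi)$, uniformly in $\psi$. Under the constraint
$\psi(0)=1$, the left side is minimized by $\phi_{\hat\theta_n}$, and $q_n$ is minimized
by $\psi_n=\phi_{\pi(\Sigma_n,N_n)}$. Since $q_n(\psi_n)\le q_n(P_1)=\Sigma_n(\TT)$ is
bounded,
\[
q_n(\phi_{\hat\theta_n}-\psi_n)=q_n(\phi_{\hat\theta_n})-q_n(\psi_n)\to0 .
\]
Hence $\hat\theta_n-\pi(\Sigma_n,N_n)\to0$, and the continuity of $\pi$ finishes the
proof.
\end{proof}

The last two lemmas prepare for Theorem \ref{vol}; polynomials now have coefficients in
$\KK$. The Wronskian argument in the first one is borrowed from the proof of the
Mason--Stothers theorem \cite{Ma}.

\begin{lemma}\label{trans}
Let $\deg U=u$ and $\deg V\le k$. Suppose that $UV=B+\zeta^mA$ with $A\ne0$, $B\ne0$
and $\deg B=l<m$. Then the linear map
\[
(\dot U,\dot V)\mapsto\big((V\dot U+U\dot V)_i\big)_{l<i<m},\qquad
\deg\dot U\le u,\quad\deg\dot V\le k,
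\]
is onto.
\end{lemma}

\begin{proof}
Let $\Delta=\gcd(U,V)$. The map $(\dot U,\dot V)\mapsto V\dot U+U\dot V$ has a kernel of
dimension $\deg\Delta+1$. So its image consists of all multiples of $\Delta$ of degree
at most $u+k$. It therefore suffices to show that the polynomials
\begin{equation}\label{span}
\dot B+\zeta^m\dot A,\qquad\deg\dot B\le l,\quad\deg\dot A\le\deg A,
\end{equation}
represent all residues modulo $\Delta$.

Write $\Gamma=\gcd(B,\zeta^mA)=\zeta^{m-r}\Gamma'$ with $\Gamma'(0)\ne0$. Here $r\ge1$
because $l<m$. Put $b=B/\Gamma$, $a=A/\Gamma'$ and $g=b+\zeta^ra$. Then $UV=\Gamma g$,
and $b$, $\zeta^ra$ and $g$ are pairwise coprime. Let $\Theta=\gcd(g,\partial g)$, where
$\partial=d/d\zeta$. We have $\Delta^2\mid\Gamma g$, and
$\lfloor(x+y)/2\rfloor\le x+(y-1)_+$ for all integers $x,y\ge0$. Hence
$\Delta\mid\Gamma\Theta$.

The polynomial $\Theta$ is coprime to $\zeta$ and divides
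\[
b\,\partial g-g\,\partial b
=\zeta^{r-1}\big(rab+\zeta(b\,\partial a-a\,\partial b)\big).
\]
This expression is nonzero, since $\zeta^ra/b$ is not constant. Thus
$\deg\Theta\le\deg a+\deg b$. Next,
\[
a\,(\dot b+\zeta^r\dot a)\equiv a\dot b-b\dot a\pmod\Theta .
\]
For $\deg\dot a\le\deg a$ and $\deg\dot b\le\deg b$, the right side runs over all
polynomials of degree at most $\deg a+\deg b$. As $a$ is invertible modulo $\Theta$, the
polynomials $\dot b+\zeta^r\dot a$ represent all residues modulo $\Theta$. Their
products with $\Gamma$ have the form (\ref{span}), and so do all polynomials of degree
less than $\deg\Gamma$. Together these span all residues modulo $\Gamma\Theta$, hence
modulo $\Delta$.
\end{proof}

\begin{lemma}\label{box}
Let $1\le j<m$, $k=m-j$ and $r\ge1$. Let $\mathcal M$ be the set of pairs $(U,V)$ with
\[
\deg U<m,\quad\deg V\le k,\quad UV=B+\zeta^mA,\quad\deg B<j,
\]
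for which $|U|,|V|,|A|,|B|\in[1/r,r]$. Let $(x_i)$ and $(y_i)$ be positive
nonincreasing sequences. Consider the set of $U$ that occur in a pair of $\mathcal M$
with $|U_i|\le x_i$ and $|B_i|\le y_i$ for all $i$. Its Lebesgue measure is at most
\[
C(m,r)\Big(\prod_{i=0}^{m-1}\min(1,x_i)\prod_{i=0}^{j-1}\min(1,y_i)\Big)^\beta .
\]
\end{lemma}

\begin{proof}
Since $\mathcal M$ is compact, it is enough to work near one pair
$(U^\circ,V^\circ)$. Let $u=\deg U^\circ$ and $l=\deg B^\circ$. By rescaling $V$, we may
keep one of its nonzero coefficients fixed. This changes the $y_i$ by a bounded factor.

By Lemma \ref{trans}, the functions $U_i$, $u<i<m$, and $(UV)_i$, $l<i<m$, have
independent differentials at $(U^\circ,V^\circ)$. These differentials vanish in the
direction $(0,V^\circ)$, so they stay independent when the coefficient is fixed. Thus
the $k$ equations $(UV)_i=0$, $j\le i<m$, locally define a manifold of dimension $m$
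over $\KK$. On it, the functions $U_i$, $u<i<m$, and $B_i$, $l<i<j$, are part of a
coordinate system.

The projection of this manifold to $U\in\KK^m$ is locally Lipschitz. This gives the
stated bound with the products restricted to $i>u$ and $i>l$. Near the chosen pair,
$|U_u|$ and $|B_l|$ are bounded below. So either the set is locally empty, or all the
omitted factors are bounded below.
\end{proof}

\subsection{Proof of Theorems \ref{main} and \ref{unit}}

We use Theorem \ref{vol}, whose proof in the next subsection is independent of this one.

\emph{Step 1: the law of $N_n$.} On $\mathcal R_{m_\lambda}$, multiplication by
$n^{-1/2}w^{-n-1}$ has norm at most $n^C|\lambda|^n$, and its inverse has norm at most
$n^C|\lambda|^{-n}$. Suppose that, under some conditional law, $F_n\bmod P_1$ has a
density bounded by a constant and supported in a fixed ball. Then the law of $\tau_n$ is
at most $n^{O(1)}$ times that of $(U_\lambda/\delta_\lambda)_\lambda$. Here the
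$U_\lambda$ are independent and distributed as in Theorem \ref{vol}, and
$\delta_\lambda=n^{-C-1}|\lambda|^{-n}$. So each $N\in\mathcal N$ has a neighborhood
$O'$ such that
\begin{equation}\label{Nup}
\PP(N_n\in O'\mid\cdot)\le e^{-nK(N)+o(n)} .
\end{equation}
The factor $\beta=2$ in Theorem \ref{vol} accounts for the two roots of a conjugate pair.

Suppose instead that the conditional density of $F_n\bmod P_1$ is bounded below on a
fixed ball around $0$. The reverse comparison, with
$\delta_\lambda=n^{C+1}|\lambda|^{-n}$, gives
\begin{equation}\label{Nlow}
\PP(N_n\in O'\mid\cdot)\ge e^{-nK(N)+o(n)}
\end{equation}
for every neighborhood $O'$ of $N$. In both bounds, $o(n)$ is uniform in the conditioning.

\emph{Step 2: the lower bound.} Let $\pi(\Sigma,N)\in O$. By Lemma \ref{det}, there are
neighborhoods $O''$ of $\Sigma$ and $O'$ of $N$ such that, for large $n$, the relations
$\Sigma_n\in O''$ and $N_n\in O'$ imply $\hat\theta_n\in O$.

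Define $\Sigma_n'$ like $\Sigma_n$, with $Z_0,\dots,Z_{d-1}$ replaced by $0$. If either
measure has bounded mass, the two differ by $O(n^{-1/2})$ in total variation. Let $E_n$
be the event that $\Sigma'_n$ lies in a small neighborhood of $\Sigma$ and that
$|Z_t|\le\eta$ for $d\le t\le T$. For large $n$ it implies $\Sigma_n\in O''$. Lemma
\ref{bulk} gives
\[
\liminf_{n\to\infty}\frac1n\log\PP(E_n)\ge-J(|P_0|^2\Sigma).
\]

Condition on $Z_d,\dots,Z_n$, and suppose that $E_n$ occurs. The density of
$(Z_0,\dots,Z_{d-1})$ is proportional to $\prod_{t<p}f((P_0(L)Z)_t)$. By (A), it is
bounded below on a fixed cube around $0$, for all small $\eta$ and all $T\ge p$.
Furthermore, $w^t$ decays exponentially in $\mathcal A$ and $|Z_t|\lesssim(1+t)^p$. So
$\sum_{t=d}^nZ_tw^t$ is as small as we wish in $\mathcal A$ when $T$ is large and $\eta$
is small. Since $1,\dots,w^{d-1}$ is a basis of $\mathcal A$, (\ref{Nlow}) applies.
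Multiplying the two lower bounds proves (\ref{low}) for every $\theta$.

\emph{Step 3: the upper bound for bounded mass.} We claim that (\ref{up}) holds for a
closed set $F$ provided that
\begin{equation}\label{mass}
\Sigma_n(\TT)\lesssim1\quad\text{on }\{\hat\theta_n\in F\}.
\end{equation}

Condition on $\varepsilon_d,\dots,\varepsilon_n$. This determines $\sigma_n$ up to
$O(n^{-1/2})$ in total variation. The element $F_n\bmod P_1$ is bounded and is an affine
function of $\varepsilon_0,\dots,\varepsilon_{d-1}$. The coefficient of $\varepsilon_i$
tends to $w^iP_0^{-1}$, and these limits form a basis of $\mathcal A$. So (\ref{Nup})
applies for large $n$. Combining it with Lemma \ref{dv}, we find that whenever
$a<J(\sigma)+K(N)$, some neighborhood of $(\sigma,N)$ contains $(\sigma_n,N_n)$ with
probability at most $e^{-na}$ for large $n$.

Let $\mathcal L$ be the compact set of all subsequential limits of $(\sigma_n,N_n)$
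along outcomes with $\hat\theta_n\in F$. For large $n$, the event
$\{\hat\theta_n\in F\}$ forces $(\sigma_n,N_n)$ into any given neighborhood of
$\mathcal L$. By a finite covering, the left side of (\ref{up}) is at most
$-\inf_{\mathcal L}(J+K)$.

Let $(\sigma,N)\in\mathcal L$ with $J(\sigma)<\infty$. By (\ref{mass}), we may assume that
$\Sigma_n\to\Sigma$ along the defining sequence. Lemmas \ref{dv} and \ref{det} give
$\sigma=|P_0|^2\Sigma$ and $\pi(\Sigma,N)\in F$. Hence $J(\sigma)+K(N)\ge\inf_FI$, which
proves the claim.

\emph{Step 4: conclusion.} Without unit roots, $Z$ is bounded, so (\ref{mass}) holds for
every $F$. Theorem \ref{vol} implies that $K$ is lower semicontinuous, since every open
neighborhood of $N$ is also a neighborhood of all its points. So the level sets of $I$
are continuous images of compact sets. This proves Theorem \ref{main}.

In general, fix $\vartheta\in\Omega$ and write $\|Y\|_n^2=\sum_{t=0}^nY_t^2$. The
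polynomial $\gcd(P_0,\phi_\vartheta)$ has no zero in the closed disc. By B\'ezout's
identity,
\[
\|Z\|_n\lesssim\|\varepsilon\|_n+\|\phi_\vartheta(L)Z\|_n
\lesssim\|\varepsilon\|_n+\|P_1(L)\phi_{\hat\theta_n}(L)X\|_n
+|\hat\theta_n-\vartheta|\,\|Z\|_n .
\]
The least squares property gives $\|\phi_{\hat\theta_n}(L)X\|_n\le\|\varepsilon\|_n$.
Hence $\|Z\|_n\lesssim\sqrt n$ when $\hat\theta_n$ is close to $\vartheta$. So
(\ref{mass}) holds for every compact $F\subset\Omega$, and Theorem \ref{unit} follows.
\hfill$\square$

\subsection{Proof of Theorem \ref{vol}}

Almost surely $U$ is invertible, so $\gr(U/\delta)\to N_{0,0}$. This settles $j=0$. For
$j=m$, the event says that $U/\delta$ lies in a bounded neighborhood of $b$, and its
probability is of order $\delta^{\beta m}$. From now on let $1\le j<m$, $k=m-j$ and
$\kappa=\kappa(m,j,l)$. Note that $\kappa\le j^2/m<j$. Put
\[
g(y)=\frac{j(j+1)}2+\sum_{i=0}^{j-1}(i-y)_+,\qquad l_*=\min(l,j-1).
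\]
Then $\kappa$ is the minimum of $g(y)/(m-y)$ over the integers in $[0,l_*]$. As $g$ is
affine between integers, $g(y)\ge\kappa(m-y)$ on the whole interval.

\emph{Upper bound.} The subspace $N_{j,b}$ is complementary to the space of pairs of
polynomials of degrees less than $k$ and less than $j$. The same holds for nearby
subspaces. Decompose $(\zeta^k,0)$ accordingly. If $\gr(U/\delta)\in O$, we obtain a
monic polynomial $V$ of degree $k$ such that
\[
UV=B+\zeta^mA,\qquad\deg B<j,\qquad B/\delta\text{ is close to }b .
\]
We may discard events of probability $O(\delta^{\beta m})$. So we assume that
$|U_0|\ge\delta^m$, which forces $B\ne0$. We also assume that $|A|>|B|$, since otherwise
$|U|\lesssim\delta$.

Write $|P|_s=\max_i|P_i|s^i$. For polynomials of bounded degree,
$|PP'|_s\asymp|P|_s|P'|_s$ uniformly in $s$. The ratio $s^m|A|_s/|B|_s$ exceeds $1$ at
$s=1$, tends to $0$ with $s$, and changes by a bounded factor when $s$ is halved. So we
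can choose integer powers of two $s\le1$, $c$ and $v$ with
\[
s^m|A|_s\asymp|B|_s\asymp\delta v,\qquad|U|_s\asymp c .
\]
Set $\tilde U(\zeta)=U(s\zeta)/c$ and $\tilde V(\zeta)=V(s\zeta)/|V|_s$, and write
$\tilde U\tilde V=\tilde B+\zeta^m\tilde A$. This pair lies in the set $\mathcal M$ of
Lemma \ref{box} for a fixed $r$, and
\[
|\tilde U_i|\le s^i/c,\qquad|\tilde B_i|\lesssim s^i/v .
\]

The three scales satisfy
\begin{equation}\label{scales}
c\lesssim s^j,\qquad cs^k\lesssim\delta v,\qquad v\lesssim1,\qquad
v\gtrsim s^l\ \text{ if }b\ne0 .
\end{equation}
The first relation holds because $|\tilde A|\asymp1$ and $\tilde A$ involves only the
$\tilde U_i$ with $i\ge j$. The second follows from $|V|_s\ge s^k$. The last two hold
because $B/\delta$ is close to $b$. Since also $c\gtrsim\delta^m$, there are only
$O(\log^3(1/\delta))$ possible triples $(s,c,v)$.

Fix a triple, and choose $y\in[0,l_*]$ with $s^y=\min(1,\max(v,s^{l_*}))$. By
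(\ref{scales}), $v\lesssim s^y$ and $\min(1,s^i/v)\lesssim s^{(i-y)_+}$ for $i<j$. (If
$b=0$ and $v<s^{l_*}$, then $y=j-1$ and the latter bound is trivial.) Apply Lemma
\ref{box} and return to $U_i=cs^{-i}\tilde U_i$. Up to a constant, the probability of
the triple is at most the $\beta$-th power of
\begin{align*}
\prod_{i=0}^{m-1}\min(cs^{-i},1)\prod_{i=0}^{j-1}s^{(i-y)_+}
&\le(cs^{-j})^{j+1}s^{g(y)}\\
&\lesssim(cs^{-j})^\kappa s^{\kappa(m-y)}=(cs^{k-y})^\kappa\lesssim\delta^\kappa .
\end{align*}
Summing over the triples gives the upper bound.

\emph{Lower bound.} Let $i\le l_*$ attain the minimum in (\ref{kappa}). After adding a
small multiple of $\zeta^i$ to $b$, the point $N_{j,b}$ is still interior to $O$. So we
may assume that $l<j$, and it suffices to bound the probability below by a constant
times $\delta^{\beta g(l)/(m-l)}$.

For a monic polynomial $W$ of degree $j$, write $\zeta^m=VW+\rho(W)$ with
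$\deg\rho(W)<j$. The polynomial $\zeta^m-\zeta^l$ has a real zero, so it has a real
monic factor $W^\circ$ of degree $j$. Then $\rho(W^\circ)=\zeta^l$. The differential of
$\rho$ at $W^\circ$ is $\dot W\mapsto-V^\circ\dot W\bmod W^\circ$. Its image contains
$\zeta^l,\dots,\zeta^{j-1}$, because $\gcd(V^\circ,W^\circ)$ divides $\zeta^l$.

Fix a small $\eta>0$. Define $s$ by $s^{m-l}=2\delta|b_l|$, and let $a=-b_l/(2|b_l|)$.
Consider the monic polynomials $\tilde W$ of degree $j$ with
\[
|\tilde W-W^\circ|\le\eta,\qquad
|\rho(\tilde W)_i-s^{i-l}b_i/b_l|\le\eta s^{i-l}\quad(l<i<j).
\]
By the implicit function theorem, they form a set of measure
$\gtrsim s^{\beta\sum_{i<j}(i-l)_+}$. Let
\[
W(\zeta)=s^j\tilde W(\zeta/s),\qquad U=WS,\qquad\deg S<k,\quad|S-a|\le\eta .
\]
The map $(W,S)\mapsto WS$ is a local diffeomorphism at $(\zeta^j,a)$, and
$|a|=\frac12$. Hence these $U$ satisfy $|U|\le1$ and have probability
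$\gtrsim s^{\beta g(l)}\asymp\delta^{\beta g(l)/(m-l)}$.

It remains to check that $\gr(U/\delta)\in O$. This graph contains
$(V,-S\rho(W)/\delta)$ and $(\delta S^{-1},W)$. Moreover,
$-a\rho(W)_i/\delta=b_ls^{l-i}\rho(\tilde W)_i$. So the two vectors are within
$O(\eta)+o(1)$ of $(\zeta^k,b)$ and $(0,\zeta^j)$. Their products with suitable powers of
$\zeta$ are therefore close to a basis of $N_{j,b}$. Thus the graph lies in $O$ when
$\eta$ and $\delta$ are small.\hfill$\square$

\subsection{Proof of Theorem \ref{first}}

For $|\theta|\le1$ we have $P_1=1$ and $\pi=\int w\,d\Sigma/\Sigma(\TT)$.

Let $|\theta|<1$. Since $J$ vanishes at $(\EE\varepsilon_0^2)\nu$, we get $I=I_\theta$,
and Theorem \ref{main} applies. The sum in (\ref{leg}), divided by $n$, equals
$\int(w-x)|1-\theta w|^{-2}d\sigma_n+o(1)$ uniformly. By Lemma \ref{dv} it satisfies an
LDP with a convex good rate function, whose value at $0$ is $I_\theta(x)$. Varadhan's
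lemma and convex duality give (\ref{leg}). Note also that the level sets of $I_\theta$
are continuous images of convex sets. So they are intervals containing $\theta$.

Let $|\theta|=1$. By the Cauchy--Schwarz inequality, $|\hat\theta_n-\theta|\ge x$
implies $\sum_{t<n}X_t^2\le x^{-2}\sum_{t\le n}\varepsilon_t^2$. Hence (\ref{mass}), and
so (\ref{up}), holds for closed sets not containing $\theta$. For other closed sets the
bound with $I_\theta$ is trivial. The lower bound follows from Theorem \ref{unit} and,
for open sets containing $\theta$, from consistency \cite{LW}.

Let $|\theta|>1$. The choice $D=1$ gives only $\pi=\theta$, with minimal cost $0$. The
choice $D=1-\theta w$ has $K=\log|\theta|$. On $\TT$ we have
$|1-\theta w|=|\theta|\,|1-w/\theta|$. Put $\Sigma'=|1-w/\theta|^{-2}\Sigma$ and
$y=\int w\,d\Sigma'/\Sigma'(\TT)\in(-1,1)$. For $A=1-xw$, the form (\ref{form}) is a
constant plus $c(x-y)^2+c'(x-\theta)^2$. Here $c>0$, and $c'$ takes every value in
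$[0,\infty)$ as $B$ varies. So $\pi$ runs over the segment from $y$, included, to
$\theta$, excluded. The least value of $J(\Sigma)$ for a given $y$ is
$I_{1/\theta}(y)$. Since the level sets of $I_{1/\theta}$ are intervals containing
$1/\theta$, we obtain (\ref{dual}).\hfill$\square$

\subsection{Proof of Theorem \ref{plateau}}

Here $P_0=1$ and $Z=\varepsilon$. Denote the minimum in the statement by $\gamma$.

For the upper bound, fix $\eta>0$. As all moments are finite,
$M_n=\max_{t\le n}|\varepsilon_t|\le e^{\eta n}$ outside an event of superexponentially
small probability. Suppose that $\psi=\phi_{\hat\theta_n}-\phi_\theta$ satisfies
$|\psi|\gtrsim x$. The vector $-\psi(L)X$ is an orthogonal projection of $\varepsilon$.
Hence (\ref{dec}), which holds for any noise, gives
$\|\psi\tau_n\|_{P_1}\lesssim M_n|\psi|$.

Reduction modulo $P_1$ is injective on the span of $w,\dots,w^p$. So some component of
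$\psi$, say in $\mathcal R_{m_\lambda}$, has norm $\gtrsim|\psi|$. In that ring,
$|\tau_n^{-1}|\gtrsim1/M_n$. On the other hand, inverting the Taylor series of $F_n$ at
$1/\lambda$ gives
\[
|\tau_n^{-1}|\le n^C|\lambda|^{-n}M_n^{m_\lambda-1}|F_n(1/\lambda)|^{-m_\lambda}.
\]
Therefore $|F_n(1/\lambda)|\le n^{C+1}e^{\eta n}|\lambda|^{-n/m_\lambda}$. The variable
$F_n(1/\lambda)$ has a uniformly bounded density on $\KK$, because of its term
$\varepsilon_0+\varepsilon_1/\lambda$. Summing over $\lambda$ and letting $\eta\to0$
gives the upper bound $-\gamma$, for every $x>0$.

For the lower bound, let $\lambda$ attain the minimum. Let $D$ be the real irreducible
polynomial with $D(0)=1$ and $D(1/\lambda)=0$. Then $K(D,0)=\gamma$. Obtain $\tilde D$
from $D$ by reflecting its zeros in $\TT$, with $\tilde D(0)=1$. The modulus of
$D/\tilde D$ is constant on $\TT$. Also $\int|A/\tilde D|^2d\nu\ge1$ when $A(0)=1$, with
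equality only for $A=\tilde D$. So
$\vartheta^*=\pi((\EE\varepsilon_0^2)\nu,D,0)$ satisfies
$\phi_{\vartheta^*}=\phi_\theta\tilde D/D$. Put $x_0=|\vartheta^*-\theta|>0$.

Condition each of $\varepsilon_0,\dots,\varepsilon_n$ to lie in $[-r,r]$. The conditioned
noise satisfies (A). Its own spectral measure $\sigma^{(r)}$ has cost zero and tends to
$(\EE\varepsilon_0^2)\nu$ as $r\to\infty$. For $x<x_0$ and large $r$, the continuity of
$\pi$ gives $|\pi(\sigma^{(r)},D,0)-\theta|>x$. By Theorem \ref{main},
\[
\liminf_{n\to\infty}\frac1n\log\PP(|\hat\theta_n-\theta|>x)
\ge\log\PP(|\varepsilon_0|\le r)-\gamma .
\]
Letting $r\to\infty$ completes the proof.\hfill$\square$

\end{document}
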